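# Deep cuts for single row corner relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the separation problem for the corner relaxation of one row of a simplex tableau. The row has rational data, continuous variables of both signs, and any number $m$ of integral non-basic variables without upper bounds. The *depth* of a cut is its violation when the coefficients of the two aggregated continuous variables sum to one. For every fixed $\delta>0$, we prove that if some cut has depth at least $\delta$, then a deepest facet-defining inequality can be computed exactly in polynomial time. The algorithm uses an explicit relaxation of size $(m+1)^{O(1/\delta)}$, which coincides with the integer hull wherever both continuous variables are at least $\delta$. The order of the exponent in the running time is optimal under the exponential time hypothesis. With two rows, or with binary variables, the problem is NP-hard at constant depth. We also bound the loss of two cheaper methods, independently of $m$ and of the data. Keeping $k\ge2$ well-chosen integral variables and lifting the others trivially loses $O(\log k/k)$ in depth, and $\Omega(1/k)$ in the worst case. Interpolation from cyclic groups achieves any fixed additive accuracy with a number of arithmetic operations linear in $m$.

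**Keywords** Integer programming · Cutting planes · Separation · Lifting

**Mathematics Subject Classification** 90C11 · 90C57 · 90C60

## 1 Introduction

The work of Gomory [14] and of Gomory and Johnson [15] shows that one row of a simplex tableau implies many more inequalities than the Gomory mixed-integer (GMI) cut [13]. It is much less clear which of them can be found at a reasonable cost. We study this question for the model

$$x=\phi+\sum_{j=1}^m\rho_jy_j+s_1-s_2,\qquad x\in\mathbb Z,\quad y\in\mathbb Z^m_+,\quad s\in\mathbb R^2_+, \tag{1}$$

where $\phi\in\mathbb Q\setminus\mathbb Z$ and $\rho\in\mathbb Q^m$. As in [12], we assume that the row has continuous terms of both signs, and we aggregate them into $s_1$ and $s_2$.

The case $m=1$ is well understood. Its facets were described by Agra and Constantino [1] and by Atamtürk and Rajan [2]. Fukasawa, Poirrier and Xavier [12] obtained them as intersection cuts from splits and wedges, and enumerated them with a constant number of operations each. For any fixed $m$, separation is polynomial [16,19], but it is NP-hard when $m$ is part of the input. The approach of [12] is therefore to keep one integral variable and to treat the others by trivial lifting. Each resulting cut is cheap, but it need not define a facet, and it comes with no guarantee relative to the best cut of the row.

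Other approaches have been assessed mainly by experiment. Fischetti and Saturni [10] separated cuts interpolated from small cyclic groups. Dash and Günlük [8] asked whether any group cut remains violated after the GMI cuts are added, and found that often none does. Fukasawa and Goycoolea [11] separated exactly over all knapsack cuts, which also use the bounds on the variables, by repeatedly solving mixed-integer knapsack problems. For binary knapsacks, even recognizing a facet is hard [6].

In this paper, we show that the cost of separation for (1) is governed by the violation of the best cut. We scale inequalities so that the coefficients of $s_1$ and $s_2$ sum to one, and we call the resulting violation the *depth*. For the GMI cut, this is the scaling in which the two multipliers of the disjunction sum to one, as in [3]. If a cut has right-hand side one, continuous coefficients at most $M$, and violation $\varepsilon$, then its depth is at least $\varepsilon/(2M)$. Our main result is that, whenever a cut of depth at least $\delta$ exists, a deepest facet can be computed exactly in time $L^{O(1/\delta)}$, where $L$ is the size of the input. No restriction is placed on the number of variables or on the denominators of the row.

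In Sect. 2, we construct a relaxation of the integer hull from vectors $y$ with a small sum of entries, and prove that it is exact wherever $s_1,s_2\ge\delta$. In Sect. 3, we derive the separation algorithm. The argument combines two known ideas: the pigeonhole principle behind Gomory's irreducible solutions in finite groups [14], and the exchange argument behind the lifting region [4,7,9].

We then turn to cheaper methods. In Sect. 4, we determine, up to a logarithmic factor, the worst-case loss of the method of [12] when $k$ integral variables are kept instead of one. In Sect. 5, we prove that interpolation yields an approximation scheme whose cost is linear in $m$. Finally, in Sect. 6, we show that the exponent $O(1/\delta)$ is optimal under the exponential time hypothesis. We also show that the exact algorithm extends neither to two rows nor to binary variables, unless P = NP.

## 2 A relaxation generated by short solutions

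We write $r\equiv r'$ if $r-r'\in\mathbb Z$, and we let $\widehat r:=r-\lfloor r\rfloor$, $r^+:=\max\{r,0\}$ and $r^-:=\max\{-r,0\}$. For $y\ge0$, let $|y|:=\sum_jy_j$. With $f:=\widehat{-\phi}\in(0,1)$, eliminating $x$ from (1) gives

$$P_I:=\left\{(y,s)\in\mathbb Z^m_+\times\mathbb R^2_+:\ \rho^Ty+s_1-s_2\equiv f\right\},\qquad C:=\operatorname{conv}(P_I).$$

We consider inequalities of the form

$$\alpha^Ty+as_1+bs_2\ge\beta. \tag{2}$$

Inequality (2) is *normalized* if $a+b=1$. Its *depth* at a point $p=(\bar y,\bar s)\ge0$ is then $\beta-\alpha^T\bar y-a\bar s_1-b\bar s_2$. We denote by $\Pi$ the set of normalized inequalities that are valid for $C$, and by $D(p)$ their largest depth at $p$. Let $u$ be the vector with $y=0$ and $s=(1,1)$.

**Proposition 1** (i) *$C$ is a polyhedron with recession cone $\mathbb R^{m+2}_+$. Every valid inequality satisfies $\alpha,a,b\ge0$, $af\ge\beta$ and $b(1-f)\ge\beta$.*

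(ii) *For every $p\ge0$, we have $D(p)=\min\{t\in\mathbb R: p+tu\in C\}\le\frac14$.*

(iii) *$\Pi$ is a pointed polyhedron, and its vertices define facets of $C$.*

*Proof* (i) The set $C$ is a polyhedron because the data are rational [20]. If $N$ is a common denominator of $\rho$, then $P_I$ is closed under adding $N$ to any coordinate. This gives the recession cone and the signs. The last two inequalities hold because $(0,f,0)$ and $(0,0,1-f)$ belong to $P_I$.

(ii) These two points, with weights $1-f$ and $f$, average to $f(1-f)u$. Hence $p+\frac14u\in C$. A valid inequality with $a+b=0$ has $\beta\le0$, so it holds at $p+tu$ for all $t$. A normalized inequality holds at $p+tu$ if and only if its depth at $p$ is at most $t$. The claim follows.

(iii) Since $C$ is full-dimensional, its valid inequalities form a pointed cone, generated by the facet-defining inequalities and $0\ge-1$. The vertices of the slice $\Pi$ lie on extreme rays of this cone with $a+b>0$. □

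In particular, $p\in C$ if and only if $D(p)\le0$. Given (2), we let

$$\psi(t):=at^++bt^-$$

be the cost of a displacement $t$ made with the continuous variables. A *cycle* is a pair $(z,\xi)$ with $z\in\mathbb Z^m_+\setminus\{0\}$, $\xi\in\mathbb R$ and $\rho^Tz\equiv\xi$. The next two lemmas concern the condition

$$\alpha^Tz\ge\psi(\xi), \tag{3}$$

which says that the cycle is no cheaper than the same displacement made continuously.

**Lemma 2** *Suppose that (2) is valid for $C$ and tight at a point of $C$ with $s_1,s_2\ge\delta$. Then (3) holds for every cycle with $|\xi|\le\delta$.*

*Proof* The given point is a convex combination of points of $P_I$ at which (2) is tight. Suppose $\xi\ge0$. One of these points, say $(y,s)$, has $s_1\ge\delta$. Then $(y+z,\,s_1-\xi,\,s_2)\in P_I$, and validity gives $\alpha^Tz-a\xi\ge0$. If $\xi<0$, we take a tight point with $s_2\ge\delta$ and use $(y+z,\,s_1,\,s_2+\xi)$ instead. □

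**Lemma 3** *Let $Q\ge1$ be an integer. Suppose that (2) holds at all points of $P_I$ with $|y|<Q$, and that (3) holds for all cycles with $|z|\le Q$ and $|\xi|\le\frac1{Q+1}$. Then (2) is valid for $C$.*

*Proof* Suppose not, and let $(y,s)\in P_I$ violate (2) with $|y|$ minimum. Then $|y|\ge Q$, so there are unit vectors, not necessarily distinct, with $e_{j_1}+\dots+e_{j_Q}\le y$. Consider the $Q+1$ partial sums $\rho_{j_1}+\dots+\rho_{j_i}$, for $i=0,\dots,Q$. Two of them are within distance $\frac1{Q+1}$ on the circle $\mathbb R/\mathbb Z$. The terms between them form a cycle $(z,\xi)$ with $z\le y$, $|z|\le Q$ and $|\xi|\le\frac1{Q+1}$.

The point $(y-z,\,s_1+\xi^+,\,s_2+\xi^-)$ belongs to $P_I$. By (3), it also violates (2), contradicting the minimality of $|y|$. □

The hypotheses of Lemma 3 are linear in $(\alpha,a,b,\beta)$ and do not refer to any tight point. They therefore describe the valid inequalities of a single polyhedron. Define

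$$\begin{aligned}
V_Q&:=\left\{\big(y,\widehat{f-\rho^Ty},0\big),\ \big(y,0,\widehat{\rho^Ty-f}\big):\ y\in\mathbb Z^m_+,\ |y|<Q\right\},\\
W_Q&:=\left\{(z,-\xi^+,-\xi^-):\ (z,\xi)\text{ is a cycle},\ |z|\le Q,\ |\xi|\le\tfrac1{Q+1}\right\},\\
R_Q&:=\operatorname{conv}(V_Q)+\operatorname{cone}(W_Q)+\mathbb R^{m+2}_+.
\end{aligned}$$

Together, $V_Q$ and $W_Q$ have at most $4(m+1)^Q$ elements.

**Theorem 4** *For every $Q\ge1$, we have $C\subseteq R_Q$. A point with $s_1,s_2\ge\frac1{Q+1}$ belongs to $C$ if and only if it belongs to $R_Q$.*

*Proof* Inequality (2) is valid for $R_Q$ if and only if $\alpha,a,b\ge0$, it holds on $V_Q$, and (3) holds for the cycles that define $W_Q$. Every point of $P_I$ with $|y|<Q$ is componentwise at least as large as some point of $V_Q$. By Lemma 3, every inequality valid for $R_Q$ is thus valid for $C$.

Now let $p\in R_Q$ have $s_1,s_2\ge\frac1{Q+1}$, and note that $p\ge0$. Suppose $p\notin C$, so that $D(p)>0$. A deepest inequality is tight at $p+D(p)u\in C$. By Lemma 2, and since $V_Q\subseteq P_I$, it is valid for $R_Q$. But it cuts off $p$, a contradiction. □

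Theorem 4 can be applied to each of $n$ tableau rows at once. This gives a linear program with $O(n(m+1)^Q)$ additional variables, whose value is a valid bound. If it has an optimal solution with $s_1,s_2\ge\frac1{Q+1}$ in every row, then this is exactly the bound given by all the single-row cuts of those rows.

## 3 Computing a deepest facet

We now drop the assumption on the continuous variables of the point. For $p=(\bar y,\bar s)\ge0$, let

$$\sigma(p):=D(p)+\min\{\bar s_1,\bar s_2\}.$$

This is the smaller continuous coordinate of the boundary point $p+D(p)u$, and it is at least $D(p)$. Consider the linear program

$$\begin{aligned}
\max\quad&\beta-\alpha^T\bar y-a\bar s_1-b\bar s_2\\
\text{s.t.}\quad&(\alpha,a,b)^Tv\ge\beta&&\text{for all }v\in V_Q,\\
&(\alpha,a,b)^Tw\ge0&&\text{for all }w\in W_Q,\\
&a+b=1,\quad\alpha,a,b\ge0.
\end{aligned} \tag{4}$$

Its feasible set $\Pi_Q$ is contained in $\Pi$ by Theorem 4. It is nonempty, since it contains $\alpha=\mathbf 1$, $a=b=\frac12$, $\beta=0$. By Proposition 1, problem (4) has an optimal vertex, and its value is at most $D(p)$.

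**Algorithm 5** Exact separation

> **function** DEEPESTFACET($\phi,\rho,p,\delta$)
> &emsp;**for** $Q=1,\dots,\lceil1/\delta\rceil$ **do**
> &emsp;&emsp;compute an optimal vertex $(\alpha,a,b,\beta)$ of (4), with value $d$
> &emsp;&emsp;**if** $d+\min\{\bar s_1,\bar s_2\}\ge\frac1{Q+1}$ **then return** $(\alpha,a,b,\beta)$
> &emsp;**return** "shallow"

**Theorem 6** *Let $p\ge0$ and $\delta>0$ be rational.*

(i) *If Algorithm 5 returns an inequality, then this inequality defines a facet of $C$ and has depth exactly $D(p)$.*

(ii) *If $\sigma(p)\ge\delta$, and in particular if $D(p)\ge\delta$, then it returns an inequality, no later than at iteration $\lceil1/\sigma(p)\rceil$.*

(iii) *Its running time is polynomial in $(m+1)^{\lceil1/\delta\rceil}$ and in the size of the input.*

*Proof* Consider an iteration with $\sigma(p)\ge\frac1{Q+1}$. Every deepest inequality in $\Pi$ is tight at $p+D(p)u$, so it belongs to $\Pi_Q$ by Lemma 2. Since $\Pi_Q\subseteq\Pi$, the two polyhedra have the same optimal face. Hence $d=D(p)$ and the test succeeds. The computed solution is a vertex of this common face, and thus a vertex of $\Pi$. It defines a facet by Proposition 1.

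Conversely, if the test succeeds, then $d\le D(p)$ gives $\sigma(p)\ge\frac1{Q+1}$. This proves (i) and (ii). Part (iii) follows from the size of (4). □

The answer "shallow" certifies that $D(p)<\delta-\min\{\bar s_1,\bar s_2\}$. For points with $\bar s_1,\bar s_2\ge\delta$, the algorithm therefore decides exactly whether any cut of the row is violated, which is the question studied in [8].

## 4 Keeping few integral variables and lifting the others

For $K\subseteq\{1,\dots,m\}$, let $C_K$ be the integer hull of the row in which only the integral variables in $K$ are kept. Given a normalized valid inequality $\alpha_K^Ty_K+as_1+bs_2\ge\beta$ for $C_K$, its trivial lifting function is

$$\pi_K(r):=\min\left\{\alpha_K^Tv+\psi(t):\ v\in\mathbb Z^K_+,\ t\in\mathbb R,\ \rho_K^Tv+t\equiv r\right\}.$$

This function is nonnegative, periodic and subadditive, and it satisfies

$$\pi_K(0)=0,\qquad\pi_K(f)\ge\beta,\qquad\pi_K(r+t)\le\pi_K(r)+\psi(t). \tag{5}$$

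In particular, it is 1-Lipschitz, and the *lifted cut*

$$\sum_{j=1}^m\pi_K(\rho_j)y_j+as_1+bs_2\ge\beta$$

is valid for $C$. A facet is *nontrivial* if $\beta>0$. Lifting the nontrivial facets of $C_K$ gives the GMI cut when $K=\emptyset$, and the cuts of [12] when $|K|=1$. We first note that nothing is lost by lifting facets only.

**Lemma 7** *If the lifted cut of a normalized valid inequality for $C_K$ has depth $d>0$ at $p\ge0$, then the lifted cut of some nontrivial facet of $C_K$ has depth at least $d$.*

*Proof* Let $(\alpha^i,a^i,b^i,\beta^i)$ be the normalized nontrivial facets, with lifting functions $\pi^i_K$ and lifted depths $d_i$. By Farkas' lemma, there are $\lambda_i\ge0$ with $(\alpha_K,a,b)\ge\sum_i\lambda_i(\alpha^i,a^i,b^i)$ and $\beta\le\sum_i\lambda_i\beta^i$. The normalization gives $\sum_i\lambda_i\le1$. Evaluating each facet at a minimizer in the definition of $\pi_K(r)$ shows that $\pi_K\ge\sum_i\lambda_i\pi^i_K$. Hence $0<d\le\sum_i\lambda_id_i$, and some $d_i$ is at least $d$. □

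The following setting is used for the upper bounds in this section and the next. Let $0<\gamma<\frac14$, let $p=(\bar y,\bar s)\ge0$ satisfy $D(p)>\gamma$, and let (2) be a deepest inequality. Replacing $\alpha_j$ by $\min\{\alpha_j,\beta\}$ preserves validity, so we assume $\alpha_j\le\beta$ for all $j$. Negating the row if necessary, we also assume $a\le b$. Then

$$\gamma<\beta<a\le\tfrac12\qquad\text{and}\qquad\alpha^T\bar y\le\beta. \tag{6}$$

Let $\pi$ be the function $\pi_K$ for $K=\{1,\dots,m\}$, so that $\pi(\rho_j)\le\alpha_j$. Let $n:=\lceil2/\gamma\rceil-1$, so that $n<2/\gamma$.

Part (i) of the next lemma uses the inequality $\mu(A+B)\ge\min\{1,\mu(A)+\mu(B)\}$, which holds for the Lebesgue measure $\mu$ and nonempty compact sets $A,B\subseteq\mathbb R/\mathbb Z$ [18]. Sumset inequalities were applied to the sublevel sets of subadditive functions by Basu et al. [5].

**Lemma 8** (i) *For every $t>0$, the set $\{r\in\mathbb R/\mathbb Z:\pi(r)\le t\}$ has measure at most $2t/\beta$.*

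(ii) *For every $j$, we can write $\rho_j=\theta_j+\eta_j$, where $\theta_j\in\frac1{q_j}\mathbb Z$ for some integer $1\le q_j\le n$, and*

$$q_j|\eta_j|\le\frac\gamma2,\qquad\psi(\eta_j)\le\alpha_j,\qquad\pi(\theta_j)\le\alpha_j+\psi(-\eta_j)\le\frac{\alpha_j}a.$$

*Proof* (i) We may assume $t<\beta/2$. Let $A$ be the set in question and let $l:=\lceil\beta/t\rceil-1$, so that $\beta/(2t)\le l<\beta/t$. The sum of $l$ copies of $A$ is compact, and it misses $f$ by subadditivity. Its measure is thus less than one, which gives $l\mu(A)<1$.

(ii) By Dirichlet's theorem, there are $1\le q_j\le n$ and $\xi\equiv q_j\rho_j$ with $|\xi|\le\frac1{n+1}\le\frac\gamma2$. Let $\eta_j:=\xi/q_j$. Inequality (2) is tight at $p+D(p)u$, so Lemma 2 gives $q_j\alpha_j\ge\psi(\xi)$, that is, $\psi(\eta_j)\le\alpha_j$. The last claim follows from (5) and from $\psi(-\eta_j)\le b|\eta_j|\le\frac ba\psi(\eta_j)$. □

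**Theorem 9** *Let $0<\gamma<\frac14$, and let $p\ge0$ satisfy $D(p)>\gamma$. There are a set $K$ with $|K|\le110\,\gamma^{-1}\log_2(1/\gamma)$ and a nontrivial facet of $C_K$ whose lifted cut has depth at least $D(p)-\gamma$.*

*Proof* Let $\varepsilon:=\gamma/\beta<1$ and $\ell:=\log_2(1/\gamma)>2$. We construct $K$ so that the restriction of (2) to $K$ satisfies

$$\pi_K(\rho_j)\le(1+\varepsilon)\alpha_j\quad\text{for all }j. \tag{7}$$

By (6), its lifted cut then has depth at least $D(p)-\varepsilon\beta=D(p)-\gamma$, and Lemma 7 completes the proof.

Call a set $J$ of indices a *block* if, for some $t>0$, all $j\in J$ satisfy $t\le\alpha_j\le2t$ and have representatives $r_j\equiv\rho_j$ in a common interval of length $4t/a$. The numbers $g_j:=ar_j-\alpha_j$ then lie in an interval of length $5t$. We divide it into $\lceil5/\varepsilon\rceil\le6/\varepsilon$ parts of length at most $\varepsilon t$. In each part that contains some $g_j$, we keep an index $i$ with smallest $r_i$. Every $j$ in the same part satisfies

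$$\pi_K(\rho_j)\le\alpha_i+a(r_j-r_i)=\alpha_j+g_j-g_i\le(1+\varepsilon)\alpha_j.$$

Hence at most $6/\varepsilon$ kept indices ensure (7) on a block. Let $\tau:=a^2/n^2$.

First, consider the indices with $\tau<\alpha_j\le\beta$. Since $\beta/\tau\le n^2/a\le4/\gamma^3$, they fall into at most $5\ell$ classes of the form $t<\alpha_j\le2t$, with $t\le\beta/2$. In each class, choose a maximal set of indices $i$ whose points $\rho_i$ are pairwise at distance at least $t/a$ on the circle. The arcs $[\rho_i,\rho_i+t/a)$ are disjoint, and $\pi\le3t$ on them. By Lemma 8(i), there are at most $6a/\beta\le3/\beta$ such arcs. Every $\rho_j$ of the class is within distance $t/a$ of a chosen point. These indices are therefore covered by at most $15\ell/\beta$ blocks.

Now consider the indices with $\alpha_j\le\tau$, and group them according to the value of $\theta_j$ modulo one. Distinct values $\theta$ are at distance at least $1/n^2$. The arcs $[\theta,\theta+1/n^2)$ are thus disjoint, and $\pi\le2a/n^2$ on them by Lemma 8(ii). By Lemma 8(i), there are at most $4a/\beta\le2/\beta$ groups.

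In each group, we keep an index $i$ with smallest $\alpha_i$. If $j$ is in the same group and $\alpha_j\ge\alpha_i/(a\varepsilon)$, then

$$\pi_K(\rho_j)\le\alpha_i+\psi(-\eta_i)+\psi(\eta_j)\le\frac{\alpha_i}a+\alpha_j\le(1+\varepsilon)\alpha_j.$$

The other indices of the group satisfy $0<\alpha_i\le\alpha_j<\alpha_i/\gamma$, because $a\varepsilon>\gamma$. They fall into at most $\lceil\ell\rceil\le\frac32\ell$ classes of the form $t\le\alpha_j<2t$. Each class is a block, since $|\eta_j|\le\alpha_j/a<2t/a$. This gives at most $3\ell/\beta$ further blocks. Altogether,

$$|K|\le\frac6\varepsilon\cdot\frac{18\ell}\beta+\frac2\beta\le\frac{110\,\ell}\gamma.\qquad\square$$

Thus the best choice of $k\ge2$ variables loses only $O(\log k/k)$ in depth, however many variables the row has. The next theorem shows that this is optimal up to the logarithm. It also shows that no fixed $k$ is exact at depth $\frac1{18}$, where Algorithm 5 is exact and polynomial.

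**Theorem 10** *For every $k\ge1$, there are a row with $40k+2$ integral non-basic variables and a point $p\ge0$ with $D(p)>\frac1{18}$ such that every lifted cut with $|K|\le k$ has depth at most $D(p)-\frac1{480000\,k}$.*

*Proof* Let $f=\frac12$, $w=\frac1{200}$, $N=20k$ and $h=w/N$. Cut the interval $I:=[\frac14-w,\frac14+w]$ at the points $\frac14+(i-\frac14)h$, for $-N<i\le N$. This gives cells $I_1,\dots,I_{2N+1}$ of length at most $h$. Let $\rho_j$ be the midpoint of $I_j$, and add a variable $y_0$ with $\rho_0=\frac13$. For $j\ge1$, the number $(\rho_j-\frac14)/h$ is congruent to $\frac38$, $\frac14$ or $\frac78$. Therefore,

$$\tfrac h8\le\left|\rho_i+\rho_j-\tfrac12\right|\le2w\quad\text{for all }i,j\ge1. \tag{8}$$

Let $\bar y_0=\frac13$ and $\bar y_j=\frac23\mu(I_j)/\mu(I)$. Define $p':=(\bar y,\frac1{18},\frac16)$ and $p:=p'-\frac1{18}u$.

First, we claim that

$$\tfrac12y_0+\left(\tfrac12-\tfrac h8\right)\sum_{j\ge1}y_j+3s_1+2s_2\ge1 \tag{9}$$

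is valid. This is clear if $|y|\ge3$ or $y_0\ge2$. In the other cases with $|y|=2$, we have $s_1+s_2\ge h/8$, either by (8) or because $\rho_0+\rho_j$ is within $w$ of $\frac7{12}$. If $y=e_j$, then $s_1\ge\frac12-\rho_j$ or $s_2\ge\frac12$. If $y=0$, then $s_1+s_2\ge\frac12$. In each case, (9) follows. Its left-hand side at $p'$ equals $1-h/12$. Dividing by $5$, we obtain $D(p)\ge\frac1{18}+\frac h{60}$.

Now consider a lifted cut with $|K|\le k$. We show that its depth at $p$ is at most $\frac1{18}+\frac h{120}$, which proves the theorem. The depth is at most $\beta$, so we may assume $\beta>\frac1{18}>8w$. We claim that

$$\sum_{j\ge1}\pi_K(\rho_j)\bar y_j\ge\frac\beta3-\frac h{120}. \tag{10}$$

This is immediate if $\pi_K\ge\beta/2$ on $I$. Otherwise, $\pi_K<\beta/2+2w$ on all of $I$. For $j\in K\setminus\{0\}$, validity at $y=2e_j$ and (8) give $\alpha_j\ge\beta/2-w$. Two units of such variables cost at least $\beta-2w>\beta/2+2w$. Hence, on $I$, only vectors $v$ with $\sum_{j\ge1}v_j\le1$ attain the minimum that defines $\pi_K$.

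For each such $v$, the function $r\mapsto\min\{\psi(t):t\equiv r-\rho_K^Tv\}$ is concave on every interval that avoids $\rho_K^Tv+\mathbb Z$. The only points of these sets in $I$ are the $\rho_j$ with $j\in K\setminus\{0\}$. Thus $\pi_K$ is concave on $I_j$ for $j\notin K$, and $\pi_K(\rho_j)$ is at least its mean over $I_j$. For $j\in K$, it is at least that mean minus $h/2$. Finally, the mean of $\pi_K$ over $I$ is at least $\beta/2$, because $\pi_K(r)+\pi_K(\frac12-r)\ge\beta$. The left-hand side of (10) is therefore at least $\frac23\left(\frac\beta2-\frac k{2N}\cdot\frac h2\right)$, as claimed.

By (5), we also have $\pi_K(\frac13)+a/6\ge\beta$ and $b/2\ge\beta$. Adding one third of each of these to (10) shows that the left-hand side of the lifted cut at $p'$ is at least $\beta-h/120$. □

## 5 Approximate separation in linear time

Theorem 9 selects $K$ from a deepest inequality, so it does not by itself give a fast algorithm. In this section, we obtain one from the interpolation procedure of Gomory and Johnson [15], which was used for separation in [10].

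Let $q\ge2$, and let $g:\mathbb Z/q\mathbb Z\to\mathbb R_+$ and $a,b$ satisfy

$$g(0)=0,\quad g(i)+g(j)\ge g(i+j)\ \text{ for all }i,j,\quad g(1)\le\frac aq,\quad g(-1)\le\frac bq,\quad a+b=1. \tag{11}$$

Let $\bar g$ be the periodic function that interpolates linearly between the values $\bar g(i/q)=g(i)$. Its slopes lie in $[-b,a]$. It is also subadditive, since $\bar g(r)+\bar g(r')-\bar g(r+r')$ is affine on each triangle of a triangulation with vertices in $\frac1q\mathbb Z^2$. Hence the *interpolated cut*

$$\sum_{j=1}^m\bar g(\rho_j)y_j+as_1+bs_2\ge\bar g(f)$$

is valid for $C$. Maximizing its depth subject to (11) is a linear program whose constraints depend only on $q$. Its objective can be assembled with $O(m+q)$ arithmetic operations, counting rounding down as one operation.

**Theorem 11** *Let $0<\gamma<\frac14$, and let $p\ge0$ satisfy $D(p)>\gamma$. For at least one of the first $\lceil2/\gamma\rceil$ integers $q\ge16/\gamma^2$, there is an interpolated cut of depth at least $D(p)-\gamma$. Such a cut can be found with $O(m/\gamma+\gamma^{-3})$ arithmetic operations and the solution of $\lceil2/\gamma\rceil$ linear programs with $O(\gamma^{-2})$ variables and $O(\gamma^{-4})$ constraints.*

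*Proof* We use the setting of Lemma 8. Let $\tau:=\beta\gamma/32$, and call $j$ *small* if $\alpha_j\le\tau$. Let $H$ be the subgroup of $\mathbb R/\mathbb Z$ generated by the $\theta_j$ with $j$ small. We claim that

$$|H|\le\frac{4a}\beta\qquad\text{and}\qquad\pi(h)\le(|H|-1)\frac\tau a\quad\text{for all }h\in H. \tag{12}$$

Note that (12) implies $\pi\le\gamma/8$ on $H$.

We add the generators one at a time. The trivial group satisfies (12). Suppose that $H'$ does, and let $H''$ be generated by $H'$ and $\theta_j$. Every element of $H''$ has the form $h'+l\theta_j$, with $h'\in H'$ and $0\le l<\nu$, where $\nu:=|H''|/|H'|\le q_j$. Since $H''$ is equally spaced on the circle, we can choose such an element with $f\equiv h'+l\theta_j+t$ and $\frac\gamma2\le t<\frac\gamma2+\frac1{|H''|}$. Then $f\equiv h'+l\rho_j+(t-l\eta_j)$, where $0\le t-l\eta_j\le\gamma+\frac1{|H''|}$. By (5) and (6),

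$$\beta\le\pi(f)\le\frac\gamma8+n\tau+a\gamma+\frac a{|H''|}\le\frac{3\beta}4+\frac a{|H''|}.$$

This gives the first part of (12). The second follows from $\pi(\theta_j)\le\tau/a$ and $(|H'|-1)+(\nu-1)\le|H''|-1$.

Since $|H|<2/\gamma$, one of the integers $q$ in the statement is a multiple of $|H|$. Define $\pi'(r):=\min_{h\in H}\pi(r+h)$. This function is subadditive, vanishes on $H$, and has slopes in $[-b,a]$. Moreover, $\pi'\le\pi$ and $\pi'(f)\ge\beta-\gamma/8$. The values $g(i):=\pi'(i/q)$ satisfy (11), and $|\bar g-\pi'|\le\frac{a+b}{4q}=\frac1{4q}$.

If $j$ is small, then $\bar g(\theta_j)=0$, so $\bar g(\rho_j)\le\psi(\eta_j)\le\alpha_j$. For the other indices, $\bar g(\rho_j)\le\alpha_j+\frac1{4q}$, and their values $\bar y_j$ sum to at most $\beta/\tau=32/\gamma$ by (6). The loss in depth is therefore at most

$$\frac\gamma8+\frac1{4q}+\frac8{q\gamma}\le\frac\gamma8+\frac{\gamma^2}{64}+\frac\gamma2<\gamma.\qquad\square$$

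For fixed $\gamma$, the linear programs have a constant number of variables and constraints. The total number of operations is then $O(m)$, as it is for the GMI cut.

## 6 Limits of exact separation

By the *deepest facet problem at depth $\delta$*, we mean the task solved in Sect. 3: given an instance and a point with $D(p)\ge\delta$, find a normalized facet-defining inequality of depth $D(p)$.

Our reductions use the following result [16, Theorem 6.4.9]. Given a bound on the size of the vertices of a rational polytope, one can optimize over it, or find that it is empty, in polynomial time with access to a separation routine.

We say that a polytope $E$ is *embedded at depth $\delta$* if we are given a polytope $E'\supseteq E$, described by explicit inequalities, and an affine map $p$ such that, for all $y\in E'$:

- $p(y)\ge0$, and its continuous coordinates are at least $\delta$;
- some normalized valid inequality is tight at $p(y)$;
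- $p(y)$ belongs to the integer hull if and only if $y\in E$.

In this situation, $D(p(y)-\delta u)\ge\delta$, with equality if and only if $y\in E$. When the inequality is strict, a deepest facet cuts off $p(y)$, and composing it with $p$ separates $y$ from $E$. Hence an algorithm for the deepest facet problem at depth $\delta$ provides a separation routine for $E$.

**Proposition 12** *Let $A\in\mathbb Z^{n\times m}_+$, $d\in\mathbb Z^n_+$ and $k\ge2$. The polytope*

$$E:=\operatorname{conv}\{y\in\mathbb Z^m_+:\ Ay=d,\ |y|=k\}$$

*can be embedded at depth $\frac1{6(k+1)}$, in polynomial time, in a row with $m+1$ integral non-basic variables.*

*Proof* We first aggregate the equations. Let $M$ be an integer larger than all entries of $kA$ and $d$, and let

$$w_j:=M^n+\sum_iA_{ij}M^{i-1},\qquad W:=kM^n+\sum_id_iM^{i-1}.$$

If $y\in\mathbb Z^m_+$ and $w^Ty=W$, then $|y|\le k$, so no carries occur in the $n$ lowest digits in base $M$. Thus $w^Ty=W$ if and only if $Ay=d$ and $|y|=k$.

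Let $f=\frac12$, $\eta=\frac1{2(k+1)}$ and $\rho_j=\frac{w_j}{2W}\in(\eta,\frac12)$. Add a variable $y_0$ with $\rho_0=\frac12-\eta\ge\frac13$. The GMI cut is

$$\sum_j\rho_jy_j+s_1+s_2\ge\tfrac12. \tag{13}$$

The points of $P_I$ at which it is tight are $(0,0,\frac12)$ and those with $s_2=0$ and $\sum_j\rho_jy_j+s_1=\frac12$. Let $E':=\{y\ge0:Ay=d,\ |y|=k\}$. Let $p(y)$ be the point with $y_0=\frac13$, with $y/3$ as its other integral coordinates, and with $s=(\frac\eta3,\frac16)$. Then (13) is tight at $p(y)$ for all $y\in E'$.

The point $p(y)$ is the average of $(0,0,\frac12)$, $(e_0,\eta,0)$ and $(y,0,0)$, so it belongs to $C$ if $y\in E$. Conversely, suppose that $p(y)$ is a convex combination of points of $P_I$, all necessarily tight. The point $(0,0,\frac12)$ has weight $\frac13$. The only tight point with $y_0>0$ is $(e_0,\eta,0)$. It also has weight $\frac13$, and it accounts for all of $s_1$. The remaining points thus have $y_0=0$ and $s=0$, and they solve the aggregated equation. Hence $y\in E$. □

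Recall that the exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$.

**Theorem 13** (i) *For $\delta=\frac1{6(k+1)}$ with $k\ge2$, there is a row with $O(\delta^{-2})$ variables for which every polyhedron that coincides with $C$ on $\{s_1,s_2\ge\delta\}$ needs $2^{\Omega(1/\delta)}$ inequalities in any extended formulation.*

(ii) *Under ETH, there is $c>0$ such that, for every sufficiently small fixed $\delta$, the deepest facet problem at depth $\delta$ cannot be solved in time $O(L^{c/\delta})$, where $L$ is the size of the input.*

*Proof* (i) Apply Proposition 12 to the perfect matching polytope $E$ of the complete graph on $2k$ vertices. If $R$ is a polyhedron as in the statement, then $E=\{y\in E':p(y)\in R\}$, and $E'$ has $O(k^2)$ inequalities. By Rothvoss [22], every extended formulation of $E$ has $2^{\Omega(k)}$ inequalities.

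(ii) By the sparsification lemma [17] and the standard reduction from 3-SAT, ETH gives a constant $c_0>0$ such that subset sum with $n$ numbers of $O(n)$ bits cannot be solved in time $O(2^{c_0n})$. We use the grouping technique familiar from lower bounds for $k$-SUM [21].

Let $k:=\lfloor\frac1{6\delta}\rfloor-1$. Divide the numbers into $k$ groups of size at most $\lceil n/k\rceil$, and introduce one variable for each subset of each group. We require that one subset be chosen from each group, and that their sums add up to the target. The resulting polytope $E$ has the form of Proposition 12, and it is nonempty if and only if the instance has a solution.

For fixed $\delta$, its data have size $S=2^{n/k}n^{O(1)}$. An algorithm as in the statement would decide whether $E$ is empty in time $S^{O(1+c/\delta)}$, which is $2^{O(\delta+c)n}$ times a polynomial in $n$. The constant in $O(\delta+c)$ is absolute, so this is a contradiction when $c$ and $\delta$ are small. □

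Finally, we consider two variants of (1). In the first, $y$ is binary, and the point to be separated satisfies $0\le\bar y\le1$. In the second, there are two rows with the same integral non-basic variables, each with its own basic variable and its own pair of continuous variables. In both, an inequality is normalized if its continuous coefficients sum to one, and $u$ has a one in every continuous coordinate. The formula $D(p)=\min\{t:p+tu\text{ is in the integer hull}\}$ still holds, because every admissible integral $y$ extends to a feasible point.

**Theorem 14** *Under polynomial-time Turing reductions, the deepest facet problem is NP-hard*

(i) *at depth $\frac1{36}$, for one row with binary variables;*

(ii) *at depth $\frac1{20}$, for two rows.*

*Proof* (i) Consider a subset sum instance with positive integers $w_1,\dots,w_n$, of sum $S$, and target $0<W\le S$. Let $B:=\operatorname{conv}\{y\in\{0,1\}^n:w^Ty\le W\}$ and $E:=B+[0,1]^n$. The maximum of $w^Ty$ over $E$ equals $W+S$ if and only if the instance has a solution. It suffices to embed $E$, with $E':=[0,2]^n$.

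Let $f=\frac12$, $\kappa=\frac1{24S}$ and $\rho_j=\kappa w_j$. Add two variables $y',y''$ with coefficients $\frac12-\kappa W$ and $\frac13$. Let $p(y)$ have $y'=y''=\frac13$, other integral coordinates $y/3$, and

$$s_1=\tfrac13\left(\tfrac16+\kappa W-\kappa w^Ty\right)\ge\tfrac1{36},\qquad s_2=\tfrac16.$$

Then (13) is tight at $p(y)$. Consider three classes of tight feasible points: the point $(0,0,\frac12)$, the points with $y'=1$, and the points with $y''=1$. They are disjoint, so each has weight $\frac13$ in any convex combination that gives $p(y)$, and no other point is used. In the second class, the remaining variables range over the binary points of $B$. In the third, they range over $\{0,1\}^n$. Since tightness determines $s_1$, the point $p(y)$ is in the integer hull if and only if $y\in E$.

(ii) Take $E$, $E'$ and $\rho_1,\dots,\rho_m$ as in Proposition 12. Deciding whether $E$ is empty is NP-hard when $k$ is part of the input, by the proof of Theorem 13(ii) with groups of size one. Let $f=\frac12$ in both rows, and give $y_j$ the column $(\rho_j,\rho_j)$. Add four integral variables with columns

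$$\left(\tfrac14,\tfrac12\right),\quad\left(\tfrac34,\tfrac12\right),\quad\left(\tfrac12,\tfrac14\right),\quad\left(\tfrac12,\tfrac34\right).$$

The GMI cut of each row has the form (13), with each coefficient replaced by its distance to the nearest integer. Let $p(y)$ have value $\frac15$ on the four new variables, $y/5$ on the other integral variables, and $\frac1{20}$ on the four continuous variables. Both GMI cuts are tight at $p(y)$.

Consider a feasible point at which both cuts are tight and a new variable is positive. That variable has coefficient $\frac12$ in one of the cuts, so it equals one and all other non-basic integral variables vanish. Exactly one continuous variable is then positive, with value $\frac14$, and it is a different one for each new variable.

In a convex combination that gives $p(y)$, these four points have weight $\frac15$ each, and they account for all the continuous coordinates. The remaining points have $s=0$ and solve the aggregated equation, so $y\in E$. Conversely, if $y\in E$, then averaging these four points with $(y,0)$ shows that $p(y)$ is in the integer hull. □

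## 7 Conclusion

We have shown that, for one row with continuous variables of both signs and no upper bounds, the hardness of separation is confined to shallow cuts. At any fixed depth, a deepest facet can be computed in polynomial time, for any number of integral variables. Up to any fixed additive loss, its depth can be matched by lifting a facet on a bounded number of variables, or by a cut computed with a linear number of operations. By Theorem 14, the exact result distinguishes the corner relaxation of one row both from its version with binary variables and from two-row relaxations.

These guarantees have limits. Depth is an additive measure, and a shallow cut with large continuous coefficients can still improve the objective bound considerably. The exponent in Theorem 6 and the constants in Theorems 9 and 11 are large, and we have not run computational experiments. We leave open whether (4) can be solved efficiently in practice by generating its constraints as needed, and whether the logarithm in Theorem 9 can be removed.
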